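# Ordering-Based Load Balancing in Heterogeneous Systems: Dimension-Free Queue-Length Bounds from Partial-Sum Slacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $n$ heterogeneous parallel queues in discrete time, with bounded arrivals and services, fed by a dispatcher that periodically samples the ordering of the queue lengths. Luo and Zubeldia showed that such a policy is stable if, for every $m$ and every ordering, the $m$ longest queues have positive spare capacity. We show that these partial-sum slacks also control the size of the queues, for every $n$ and every load at which they are positive. The stationary queue-length vector is dominated, in the symmetric increasing convex order, by a vector with independent exponential gaps. The gap means are inversely proportional to a Lipschitz minorant of the slacks, and the constant in the bound is absolute. We also prove a lower bound of the same form. It requires comparable service rates, load bounded away from zero, bounded dispatch intensities, regular batch sizes and one destination per cycle. Neither bound requires a monotone policy. For identical unit-rate exponential servers and Poisson arrivals at load at least $1/2$, every rank-based policy with dispatch probabilities $O(1/n)$ and positive slacks $s_m$ has mean total queue length of order $\sum_m m/s_m$, uniformly in $n$, the load and the policy.

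**Keywords:** Load balancing, convex order, heavy traffic.

## 1. Introduction

We study a dispatcher that assigns arriving jobs to $n$ parallel single-server queues and knows only how the queues were ordered when it last looked. Luo and Zubeldia [1] introduced a framework for these policies. It contains Weighted Random Routing (WRAND), Join the Shortest Queue (JSQ), Power-of-$d$ Choices (Po$d$) and policies that skip the longest queues. The rule may depend on the identities of the servers, and it need not favor shorter queues.

The first question about such a policy is whether it is stable. The sufficient condition of [1] compares, for each $m$, the capacity of the $m$ longest queues with the traffic sent to them. We call the differences the *partial-sum slacks*.

The second question is how long the queues are. For general policies, [1] answers it under a strict majorization condition, in the limit where $n$ is fixed and the load approaches the total capacity. All such policies have the same limiting mean, so the limit cannot distinguish JSQ from a policy that only avoids the longest queue. It also does not cover moderate loads, or policies that become unstable before the total capacity is reached.

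For one queue, Kingman's bound [3] gives an answer at every load: the mean is at most the variance divided by twice the slack. We prove an analogue for ordering-based load balancing. Each rank $m$ contributes a Kingman-type term proportional to $m/s_m$, where $s_m$ is the $m$th slack, and these terms add.

### 1.1. Our Contribution

All results concern loads at which every slack is positive. Except in Remark 1, queues are ordered by their unscaled lengths.

1. **A distributional upper bound.** For every ordering-based policy, service-rate vector and sampling interval, we bound the expectation of each symmetric, increasing, convex function of the stationary queues by its value under an explicit product-form law (Theorem 1). No constant depends on $n$. A second version gives state-space collapse.

2. **A lower bound of the same form.** Under the regularity conditions of Assumption 2, the mean is at least a constant times the corresponding sum, computed from the largest slacks (Theorem 2). For rank-based policies on identical servers, with fresh information and variable batches, the two bounds match (Corollary 2). The slacks may have any number of near-bottlenecks, on any scales.

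3. **Heavy traffic with many servers.** We bound the distance between the mean total queue length and the resource-pooling value (Theorem 3). For Balanced Po$d$ and WRAND-SLQ-$d$ with one destination per cycle, this identifies the order of the spare capacity at which delay optimality begins (Corollary 4).

4. **Methodology.** We do not construct a Lyapunov function for these estimates. We take a convex test function for which the desired comparison fails by the largest amount. One step of an auxiliary evolution would make the failure larger unless the function is constant.

### 1.2. Basic Notation

We write $[n]=\{1,\dots,n\}$, $e_i$ for the $i$th unit vector and $\mathbf 1$ for the all-one vector. The coordinates of $x\in\mathbb R^n$ in decreasing order are $x_{(1)}\ge\dots\ge x_{(n)}$. We set $x_{(n+1)}=0$ and $\operatorname{top}_m(x)=\sum_{l\le m}x_{(l)}$. A function is symmetric if it is invariant under permutations of the coordinates. For a measure $\nu$ we write $\nu[W]=\int W\,d\nu$. The relation $x\asymp_\kappa y$ means that $x/y$ lies between two positive constants that depend only on $\kappa$.

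## 2. Literature Review

### 2.1. Stability and Heavy-Traffic Delay Optimality

Partial-sum stability conditions appear in [4] for identical servers and in [5] for Po$d$ on heterogeneous servers. The general condition is due to [1].

The drift method [6] yields heavy-traffic optimality for fixed $n$, and [7] sharpened its error term to a logarithm. Explicit dependence on $n$ is available for particular policies. Write $\epsilon$ for the total spare capacity. In the present model, [8] proves the heavy-traffic limit for JSQ when $\epsilon=n^{1-\alpha}$ with $\alpha>4$. Later work on JSQ is surveyed in [9], and [2] treats round-robin dispatching that skips the longest queues. For the general class, the bound of [1] gives optimality when $\epsilon T^2n^{11}\to0$, where $T$ is the sampling interval and the majorization margin is held fixed.

### 2.2. Many-Server Analysis

Mean-field limits describe Po$d$ at a fixed load, for identical servers [10, 11] and for finitely many server classes [12]. Joint limits for Po$d$ are studied in [13]. For balls into bins, [14] bounds the imbalance of rank-based rules by an exponential potential. These analyses use the form of a specific policy or a single bias parameter. Our bounds use the whole sequence of slacks.

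### 2.3. Rank-Based Diffusions

Brownian particles with rank-dependent drifts and equal variances have independent exponential gaps in steady state [15]. This is the source of our comparison law.

The closest queueing results are those of Banerjee, Budhiraja and Estevez [16], who obtain this law as a steady-state limit. They consider a fixed number of identical exponential servers and a routing bias that tends to zero. Banerjee, Budhiraja and Loeser [17] let $n$ grow for one such policy, and compute the stationary law of a modified system that pauses at ties. Our bounds concern the original finite system. They allow a bias of order one, unequal servers and non-exponential primitives.

### 2.4. Methodology

Comparison of diffusions through convex functions goes back to Hajek [18], and comparison of allocation rules by majorization is used in [19, 14]. We represent the drift by Hopf's formula for Hamilton–Jacobi equations [20]. The proof of Theorem 3 uses the quadratic identity of [6] and, in the spirit of [7], a tail bound on the imbalance.

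## 3. Queueing Model and Dispatching Framework

### 3.1. Discrete-time Queueing Model

There are $n\ge2$ queues. In slot $t$, a batch of $A(t)$ jobs is sent to one queue $I(t)$, and server $l$ can complete $S_l(t)$ jobs. Thus
$$Q(t+1)=\big[Q(t)+A(t)e_{I(t)}-S(t)\big]^+ .$$

**Assumption 1 (Primitives).** The sequences $A(\cdot),S_1(\cdot),\dots,S_n(\cdot)$ are mutually independent, and each is i.i.d. with nonnegative integer values. Their means are $\Lambda,\mu_1,\dots,\mu_n>0$. The number $a$ satisfies $A(t)\le a$, $S_l(t)\le a$ and $\sum_l\mu_l\le a$.

This assumption is in force throughout. In the notation of [1], $\Lambda=n\lambda$, and one may take $a=n\max\{A_{\max},S_{\max}\}$. We put
$$\mu=\max_l\mu_l,\qquad \epsilon=\sum_l\mu_l-\Lambda,\qquad \rho=\frac{\Lambda}{\sum_l\mu_l},\qquad \sigma^2=\operatorname{Var}A(0)+\sum_l\operatorname{Var}S_l(0).$$

### 3.2. Ordering-Based Policies

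Time is divided into cycles of $T$ slots. At the start of a cycle the dispatcher obtains a permutation $\eta$ with $Q_{\eta(1)}\ge\dots\ge Q_{\eta(n)}$, where ties may be broken with independent randomness. It then chooses the $T$ destinations of the cycle as a function of $\eta$ and of fresh independent randomness. Let $f_{l,\eta}$ be the expected fraction of these slots assigned to queue $\eta(l)$.

This is the class $\Pi$ of [1] with scaling vector $\boldsymbol\gamma=\mathbf 1$. We call a policy *rank-based* if $f_{l,\eta}=p_l$ does not depend on $\eta$.

### 3.3. Partial-Sum Slacks

**Definition 1 (Slacks).** For $m\in[n]$, let
$$s(\eta,m)=\sum_{l\le m}\big(\mu_{\eta(l)}-\Lambda f_{l,\eta}\big),\qquad \underline s_m=\min_\eta s(\eta,m),\qquad \overline s_m=\max_\eta s(\eta,m).$$
The regularized slack is
$$\tilde s_m=\min_{m\le k\le n}\{\underline s_k+(k-m)\mu\}.$$
All four quantities are set to $0$ at $m=0$.

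All four equal $\epsilon$ at $m=n$. Since $\underline s_m\le\underline s_{m-1}+\mu$, we have
$$|\tilde s_m-\tilde s_{m-1}|\le\mu \tag{1}$$
whenever the slacks are positive. If also $\Lambda f_{l,\eta}\le\kappa\mu$ for all $l,\eta$ and some $\kappa\ge1$, then $\underline s_m\le\underline s_k+(k-m)\kappa\mu$ for $k\ge m$. Hence
$$\underline s_m/\kappa\le\tilde s_m\le\underline s_m. \tag{2}$$

We assume from now on that $\underline s_m>0$ for all $m\in[n]$. This is the condition $\Lambda<h^*$ of [1, Theorem 1], under which the queue-length chain observed at the starts of cycles has a stationary distribution. We let $Q$ have any such distribution.

## 4. Steady-State Queue-Length Bounds

### 4.1. An Upper Bound for All Policies

Let $E_1,\dots,E_n$ be independent exponential random variables with mean one, and let
$$\tau=70\,Ta\mu .$$

**Theorem 1 (Comparison with Independent Exponential Gaps).** *Consider any ordering-based policy with positive slacks.*

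*(a) Let $Z_l=\tau\sum_{m=l}^nE_m/\tilde s_m$. Then $\mathbb E[W(Q)]\le\mathbb E[W(Z)]$ for every symmetric, nondecreasing, convex $W:\mathbb R^n_+\to\mathbb R$.*

*(b) Suppose that $s^\circ_m:=\tilde s_m-m\epsilon/n>0$ for all $m\in[n-1]$, and let $Z^\circ_l=\tau\sum_{m=l}^{n-1}E_m/s^\circ_m$. Then $\mathbb E[W(Q)]\le\mathbb E[W(Z^\circ)]$ for every symmetric convex $W:\mathbb R^n\to\mathbb R$ that is invariant under adding multiples of $\mathbf 1$.*

Appendix A contains the proof. Part (b) is a state-space collapse result, since it applies to any convex increasing function of a symmetric norm of $Q-(\|Q\|_1/n)\mathbf 1$.

Apply part (a) to $\operatorname{top}_k$ and to $e^{\theta\|\cdot\|_1}$, and use $(1-x)^{-1}\le e^{2x}$ for $0\le x\le1/2$. This gives the following.

**Corollary 1 (Means and Tails).** *For $k\in[n]$ and $x\ge0$,*
$$\mathbb E[\operatorname{top}_k(Q)]\le\tau\sum_{m=1}^n\frac{\min\{k,m\}}{\tilde s_m},\qquad 
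\mathbb P\Big(\|Q\|_1\ge2\tau\sum_{m=1}^n\frac m{\tilde s_m}+2\tau x\max_{m\in[n]}\frac m{\tilde s_m}\Big)\le e^{-x}.$$

**Remark 1 (Scaled queue lengths).** Suppose the dispatcher orders the ratios $Q_i/\gamma_i$, where the $\gamma_i$ are positive integers. Replace queue $i$ by $\gamma_i$ copies, each carrying a fraction $1/\gamma_i$ of its content, arrivals and services, and rank the copies consecutively. Theorem 1 then holds for the resulting vector, with its own dimension $\sum_i\gamma_i$, its own slacks, and $\mu=\max_i\mu_i/\gamma_i$. The proof uses independence of the services only in (6), which is still valid because the total service is unchanged.

### 4.2. A Lower Bound

**Assumption 2 ($\kappa$-regularity).** For some $\kappa\ge2$:

1. $\mu_l\ge\mu/\kappa$ for all $l$, and $\Lambda\ge n\mu/\kappa$.
2. $\Lambda f_{l,\eta}\le\kappa\mu$ for all $l$ and $\eta$.
3. All slots of a cycle have the same destination.
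4. The number $\mathsf A$ of arrivals in a cycle satisfies $\mathbb E[\mathsf A\mid\mathsf A>0]\ge Ta/\kappa$, and $a\ge16\kappa^3\mu$.

Condition 2 holds, with $\kappa\ge d$, for any rule that chooses among $d$ uniformly sampled queues. It excludes JSQ when $n$ is large. Condition 3 is automatic for $T=1$. The last inequality in condition 4 follows from condition 1 when $n\ge16\kappa^4$.

**Theorem 2 (Lower Bound).** *Under Assumption 2 and positivity of the slacks, there is $c>0$, depending only on $\kappa$, such that the following hold.*

*(a)* $\displaystyle\mathbb E\|Q\|_1\ge c\,Ta\mu\sum_{m=1}^{n-1}\frac m{\overline s_m+m\epsilon/n}$.

*(b) If also $T=1$ and $\operatorname{Var}A(0)\ge a\Lambda/\kappa$, then* $\displaystyle\mathbb E\|Q\|_1\ge c\,a\mu\sum_{m=1}^n\frac m{\overline s_m}$.

Appendix B contains the proof. Under the throughput-optimality condition of [1, Corollary 1] we have $\overline s_m\ge m\epsilon/(\kappa n)$, so the extra term in the denominator of (a) changes only the constant.

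### 4.3. A Formula for the Mean Queue Length

**Corollary 2 (Matching Bounds).** *(a) Under the hypotheses of Theorem 2(b), if $\overline s_m\le\kappa\underline s_m$ for all $m$, then*
$$\mathbb E\|Q\|_1\asymp_\kappa a\mu\sum_{m=1}^n\frac m{\underline s_m}.$$

*(b) Consider $n$ unit-rate exponential servers in continuous time, with Poisson arrivals of rate $n\rho$ and $\rho\ge1/2$. Each job joins the $l$th longest queue with probability $p_l\le\kappa/n$. Whenever all denominators are positive,*
$$\mathbb E\|Q\|_1\asymp_\kappa\sum_{m=1}^n\frac m{m-n\rho\,(p_1+\dots+p_m)}.$$

Appendix D contains the proof. By Little's law, dividing the sum in (b) by $n$ gives the order of the mean response time.

**Example 1.** Table 1 evaluates the sum in (b) by comparison with an integral. The last policy is not monotone in the rank. It has $J$ nested bottlenecks, and their contributions add.

*Table 1. Identical exponential servers, $\epsilon=n(1-\rho)$ and $0<\beta\le1$.*

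| Policy | Slack for $m<n$ | Order of $\mathbb E\lVert Q\rVert_1/n$ |
|---|---|---|
| Po2 with probability $\beta$, otherwise uniform | $\frac mn\big(\epsilon+\beta n\rho\frac{n-m}{n-1}\big)$ | $\frac1\epsilon+\frac1\beta\log(1+\frac{\beta n}\epsilon)$ |
| A stream of rate $\beta$ joins the shortest queue, the rest is uniform | $\frac mn(\epsilon+\beta)$ | $\frac1\epsilon+\frac n{\epsilon+\beta}$ |
| Uniform outside the $d\le n/2$ longest queues | $m-n\rho\frac{(m-d)^+}{n-d}$ | $\frac1\epsilon+\frac nd\log(1+\frac d\epsilon)$ |
| Po2 within a random one of $J$ groups of $K=n/J\ge2$ consecutive ranks | $\frac{m\epsilon}n+\rho\frac{r(K-r)}{K-1}$, where $r=m\bmod K$ | $\frac J\epsilon+J\log(1+\frac K\epsilon)$ |

**Remark 2 (Scope).** We do not prove that Theorem 1 is tight for every policy. The two bounds can differ when $\overline s_m\gg\underline s_m$, although Corollary 3 settles one such case. The factor $T$ is shown to be necessary only for policies that send a whole cycle to one queue.

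## 5. Heavy-Traffic Delay Optimality

The heavy-traffic benchmark for the total queue length is the resource-pooling value $\sigma^2/(2\epsilon)$. We call a sequence of systems *delay optimal* if $2\epsilon\,\mathbb E\|Q\|_1/\sigma^2\to1$. The next theorem replaces the term $m=n$ in Corollary 1 by this exact value.

**Theorem 3 (Distance from Resource Pooling).** *For every ordering-based policy with positive slacks,*
$$\Big|\mathbb E\|Q\|_1-\frac{\sigma^2}{2\epsilon}\Big|\le5\tau\Big[\sum_{m=1}^{n-1}\frac m{\tilde s_m}+\Big(\max_{m\in[n-1]}\frac m{\tilde s_m}\Big)\log\frac1{1-\rho}\Big].$$

Appendix C contains the proof. Fix the servers and a set of dispatch fractions that satisfies the strict majorization condition of [1], and keep $\sigma^2$ bounded away from zero. Theorem 3 then gives delay optimality whenever $T\epsilon\log(1/\epsilon)\to0$, in place of the requirement $T\sqrt\epsilon\to0$ in [1]. The theorem also allows $n$ and the policy to vary with $\epsilon$.

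## 6. Applications of the Bounds

### 6.1. Po$d$ with Server Classes

When Po$d$ ignores the server speeds, the slow servers can saturate well below the total capacity [5, 12]. Theorem 1 gives the correct order of the mean up to that boundary.

**Corollary 3 (Heterogeneous Po$d$).** *Consider Poisson arrivals of rate $\Lambda\ge n/\kappa$ and exponential servers with rates $1/\kappa\le\mu_1\le\dots\le\mu_n\le1$. Suppose each distinct rate is shared by at least $n/\kappa$ servers, and let $m_1<\dots<m_J=n$ be the last indices of the classes. Under Po$d$ with $2\le d\le\kappa$, let*
$$\Delta=\min_{j}\Big\{\sum_{l\le m_j}\mu_l-\Lambda\binom{m_j}d\Big/\binom nd\Big\}.$$
*If $\Delta>0$ and $n$ is sufficiently large in terms of $\kappa$, then*
$$\frac1n\,\mathbb E\|Q\|_1\asymp_\kappa1+\log\frac n\Delta+\frac1\Delta .$$

### 6.2. Many-Server Thresholds under Periodic Sampling

Balanced Po$d$ samples $d$ servers with replacement, in proportion to their rates, and picks the shortest sampled queue. WRAND-SLQ-$d$ skips the $d$ longest queues and routes to the others in proportion to their rates [1].

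**Corollary 4 (Onset of Delay Optimality).** *Let $n\to\infty$ with $A(t)=O(n)$, $S_l(t)=O(1)$, service rates bounded away from zero, $\sigma^2$ of order $n$, $\rho\ge1/2$, and $T$ at most polynomial in $n$. Suppose the dispatch fractions are those of*

- *Balanced Po$d$ with fixed $d\ge2$, in which case put $\beta=1$; or*
- *WRAND-SLQ-$d$ with $1\le d\le n/2$, in which case put $\beta=d/n$.*

*Let $y=\epsilon\,Tn\log n/\beta$. If $y\to0$, the sequence is delay optimal. If $y\to\infty$ and every cycle has one destination, then $2\epsilon\,\mathbb E\|Q\|_1/\sigma^2\to\infty$.*

For $T=1$, the transition therefore occurs at $\epsilon$ of order $1/(n\log n)$ for Balanced Po$d$. It occurs at order $1/(n^2\log n)$ when only the longest queue is skipped. Both corollaries are proved in Appendix D.

## Appendix A. Proof of Theorem 1

In all appendices, $L=Ta$, and $Q'$ is the state one cycle after $Q$. The vectors $\mathbf A,\mathbf S,\mathbf U$ count the arrivals, potential services and unused services in that cycle. Thus $Q'=Q+\mathbf A-\mathbf S+\mathbf U$, with $\|\mathbf A\|_1\le L$ and $0\le\mathbf U_i\le\mathbf S_i\le L$. Moreover, $\mathbf U_i>0$ implies $Q_i<\mathbf S_i$.

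We prove the two parts together, with the following notation.

- In case (a), $\mathcal C$ is the set of convex functions on $\mathbb R^n$ that are invariant under permutations and sign changes. Put $V=\mathbb R^n$ and $H(x)=\sum_m\tilde s_m(|x|_{(m)}-|x|_{(m+1)})$, where $|x|$ is taken coordinatewise. A function $W$ as in the theorem extends to the element $W(|x|)$ of $\mathcal C$.
- In case (b), $\mathcal C$ is the class in the theorem. Put $V=\mathbf 1^\perp$ and $H(x)=\sum_{m<n}s^\circ_m(x_{(m)}-x_{(m+1)})$.

The function $H$ has the invariances of $\mathcal C$ and is positive on $V\setminus\{0\}$. It need not be convex. By (1) and $\epsilon/n\le\mu$, it is $2\mu$-Lipschitz in each coordinate.

Let $\nu$ be the law of $Q$, and let $\nu_*$ be the probability measure on $V$ with density proportional to $e^{-H/\tau}$. Under $\nu_*$, the gaps appearing in $H$ are independent exponentials with the means specified in the theorem. We must therefore prove that $\nu[W]\le\nu_*[W]$ for all $W\in\mathcal C$.

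Suppose that $W\in\mathcal C$ has gradient $u$ at $x$. If a reflection $R$ preserves $W$, then $\langle u,Rx-x\rangle\le0$ by convexity, and $Ru=u$ when $Rx=x$. Hence $x_i\ge x_j$ implies $u_i\ge u_j$. In case (a), $u_i$ has the weak sign of $x_i$ and vanishes if $x_i=0$. In case (b), $\sum_iu_i=0$. This has two consequences in both cases.

**(F1)** If $x_i\le0$ is a smallest coordinate of $x$, then $u_i\le0$.

**(F2)** $\langle\nabla H,\nabla W\rangle=H(\nabla W)$ almost everywhere. Indeed, $H$ is linear on each closed chamber cut out by the reflecting hyperplanes, and $u$ lies in the same closed chamber as $x$.

For $W$ with bounded continuous second derivatives, define
$$\mathcal NW(x)=16\mu\sum_{i=1}^n\int_{\mathbb R}\partial_i^2W(x+ye_i)\,e^{-|y|/(2L)}\,dy .$$
Two integrations by parts give
$$\mathcal NW=\beta_0(KW-W),\qquad \beta_0=\frac{16n\mu}L,\qquad KW(x)=\frac1n\sum_i\int W(x+ye_i)\frac{e^{-|y|/(2L)}}{4L}\,dy. \tag{3}$$
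We use (3) as the definition of $\mathcal NW$ for Lipschitz $W$. The operator $K$ maps the 1-Lipschitz elements of $\mathcal C$ to functions of the same kind.

**Step 1.** We bound the drift over one cycle.

**Lemma 1.** *If $W\in\mathcal C$ has bounded continuous second derivatives, then*
$$\mathbb E[W(Q')-W(q)\mid Q=q,\eta]\le T\big(\mathcal NW(q)-H(\nabla W(q))\big).$$

*Proof.* Relabel the servers so that $\eta$ is the identity. Put $u=\nabla W(q)$ and $\mathbf D=\mathbf S-\mathbf U$. Convexity gives
$$W(Q')\le\tfrac12W(q+2\mathbf A)+\tfrac12W(q-2\mathbf D).$$

We first treat the arrivals. Let $\alpha_l=(W(q+2Le_l)-W(q))/(2L)$. The point $q+2\mathbf A$ is a convex combination of $q$ and the points $q+2Le_l$, the latter with weights $\mathbf A_l/L$. Therefore
$$\tfrac12\mathbb E[W(q+2\mathbf A)-W(q)]\le T\sum_l\Lambda f_{l,\eta}\,\alpha_l .$$
The sequence $\alpha_l$ is nonincreasing, because $q+2Le_{l+1}$ is a convex combination of $q+2Le_l$ and its image under the transposition of $l$ and $l+1$.

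Put $\lambda_l=\mu_l-(\tilde s_l-\tilde s_{l-1})\le2\mu$. The partial sums of $\lambda_l$ are at least those of $\Lambda f_{l,\eta}$, and the totals agree. Summation by parts lets us replace $\Lambda f_{l,\eta}$ by $\lambda_l$ in the last bound. Since $0\le\alpha_l-u_l\le\int_0^{2L}\partial_l^2W(q+ye_l)\,dy$, we get
$$\tfrac12\mathbb E[W(q+2\mathbf A)-W(q)]\le T\sum_l\lambda_lu_l+2T\mu\sum_l\int_0^{2L}\partial_l^2W(q+ye_l)\,dy. \tag{4}$$

We next treat the departures. Let $\Sigma=\|\mathbf S\|_1$. If $\Sigma>0$, the same convexity argument with weights $\mathbf D_l/\Sigma$ gives
$$\tfrac12[W(q-2\mathbf D)-W(q)]\le\sum_l\mathbf D_l\frac{W(q-2\Sigma e_l)-W(q)}{2\Sigma}\le-\sum_l\mathbf D_l\,\partial_lW(q-2\Sigma e_l).$$
If $\mathbf D_l<\mathbf S_l$, then $q_l<\Sigma$, and (F1) gives $\partial_lW(q-2\Sigma e_l)\le0$. We may thus replace $\mathbf D_l$ by $\mathbf S_l$, and obtain
$$\tfrac12[W(q-2\mathbf D)-W(q)]\le-\sum_l\mathbf S_lu_l+\sum_l\mathbf S_l\int_0^{2\Sigma}\partial_l^2W(q-ye_l)\,dy. \tag{5}$$
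This inequality is trivial if $\Sigma=0$. By independence, $\mathbf S_j\le L$ and the bound $e^x\le1+(e-1)x$ on $[0,1]$,
$$\mathbb E[\mathbf S_le^{\Sigma/L}]\le eT\mu\exp\Big(\frac{e-1}L\sum_jT\mu_j\Big)\le e^eT\mu\le16T\mu. \tag{6}$$
Hence $\mathbb E[\mathbf S_l\mathbf 1_{\{2\Sigma>y\}}]\le16T\mu\,e^{-y/(2L)}$.

Add (4) to the expectation of (5). As $2e\le16$, the second-order terms total at most $T\mathcal NW(q)$. The first-order terms total
$$-T\sum_l(\tilde s_l-\tilde s_{l-1})u_l=-T\sum_m\tilde s_m(u_m-u_{m+1})=-TH(u),$$
where $u_{n+1}=0$. In case (b), the last equality uses $\sum_mm(u_m-u_{m+1})=\sum_lu_l=0$. ∎

Applied to $\|q\|_2^2$ in case (a), Lemma 1 gives a drift of at most $C-c\|q\|_1$ for some $c,C>0$. The Foster–Lyapunov moment bound shows that $\nu$ has a finite mean. Consequently, for every Lipschitz $W$ covered by Lemma 1,
$$\nu[\mathcal NW-H(\nabla W)]\ge0. \tag{7}$$

**Step 2.** We prove the opposite inequality, with a margin, for $\nu_*$.

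**Lemma 2.** *Every Lipschitz $W\in\mathcal C$ satisfies $\nu_*[\mathcal NW]\le\frac{32}{33}\,\nu_*[H(\nabla W)]$.*

*Proof.* Mollification by a smooth, compactly supported radial kernel preserves $\mathcal C$. The mollified functions converge uniformly, and their gradients converge boundedly almost everywhere. We may therefore assume that $W$ is smooth with bounded second derivatives. In case (b), translation by $ye_i$ acts on $V$ through the projection of $e_i$, and preserves Lebesgue measure.

Translation by $ye_i$ changes the density of $\nu_*$ by a factor of at most $e^{2\mu|y|/\tau}=e^{|y|/(35L)}$. Since $\partial_i^2W\ge0$,
$$\nu_*[\mathcal NW]\le16\mu\cdot\frac2{\frac1{2L}-\frac1{35L}}\,\nu_*\Big[\sum_i\partial_i^2W\Big]=\frac{32}{33}\,\tau\,\nu_*\Big[\sum_i\partial_i^2W\Big].$$
Integration by parts and (F2) give $\tau\nu_*[\sum_i\partial_i^2W]=\nu_*[H(\nabla W)]$. ∎

**Step 3.** We realize the drift term by an operation that preserves $\mathcal C$.

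Let $W\in\mathcal C$ be 1-Lipschitz for the Euclidean norm, with convex conjugate $W^*$. For $h>0$, define
$$W_h(x)=\max_u\{\langle u,x\rangle-W^*(u)-hH(u)\}.$$
The domain of $W^*$ lies in the unit ball of $V$. Thus $W_h$ is a 1-Lipschitz element of $\mathcal C$, and $\|W_h-W\|_\infty=O(h)$.

Suppose $W$ is differentiable at $x$, and let $u_h$ be a maximizer. Then
$$W(x)-hH(\nabla W(x))\le W_h(x)\le W(x)-hH(u_h). \tag{8}$$
As $h\downarrow0$, every limit point of $u_h$ maximizes $\langle u,x\rangle-W^*(u)$, and so equals $\nabla W(x)$. Hence $(W_h-W)/h\to-H(\nabla W)$ boundedly and almost everywhere.

For mollified $W$, (7) and the left inequality in (8) give
$$\nu[W_h-W+h\mathcal NW]\ge0. \tag{9}$$
The maps $W\mapsto W_h$ and $W\mapsto KW$ do not increase uniform distances. Therefore (9) holds for every 1-Lipschitz $W\in\mathcal C$.

**Step 4.** We consider an extremal test function.

The 1-Lipschitz elements of $\mathcal C$ that vanish at $0$ form a compact set under locally uniform convergence. Both measures have finite means, so $\nu[W]-\nu_*[W]$ attains its maximum on this set at some $W$. Up to an additive constant, the function
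$$\widetilde W=\frac{W_h+h\beta_0KW}{1+h\beta_0}$$
belongs to the same set. By (9), $\nu[\widetilde W]\ge\nu[W]$. By Step 3 and Lemma 2,
$$\lim_{h\downarrow0}\frac{\nu_*[\widetilde W]-\nu_*[W]}h\le-\frac1{33}\,\nu_*[H(\nabla W)].$$
Maximality forces $\nu_*[H(\nabla W)]=0$. Thus $\nabla W=0$ almost everywhere, and the maximum is zero.

This proves the comparison for all Lipschitz $W\in\mathcal C$. A general $W\in\mathcal C$ is minimized at $0$ and is the increasing limit of the Lipschitz functions $\inf_z\{W(z)+k\|\cdot-z\|_2\}\in\mathcal C$. Monotone convergence completes the proof. ∎

## Appendix B. Proof of Theorem 2

All moments of $Q$ are finite by Theorem 1. In this appendix we measure rates per cycle, so $\Lambda$, the $\mu_l$, $\epsilon$ and the slacks are multiplied by $T$. Written in terms of $L=Ta$, the claimed bounds do not change.

Let $I$ be the destination of the cycle and let $\bar a=\mathbb E[\mathsf A\mid\mathsf A>0]$. Then
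$$\frac L\kappa\le\bar a\le L,\qquad \bar a\,\mathbb P(\mathsf A>0)=\Lambda,\qquad \frac{n\mu}\kappa\le\sum_l\mu_l\le L,\qquad \mu\le\frac{\bar a}{16\kappa^2}.$$
Put $X=\mathsf Ae_I-\mathbf S$, so that $Q'=Q+X+\mathbf U$ and $\mathbb E\|\mathbf U\|_1=\epsilon$. Given $(Q,\eta)$, the variables $I,\mathsf A,\mathbf S$ are independent, and $I=\eta(l)$ with probability $f_{l,\eta}$. Write $\eta[m]=\{\eta(1),\dots,\eta(m)\}$.

In part (a), let $r_m=\overline s_m+m\epsilon/n$ for $m\in[n-1]$. In part (b), let $r_m=\overline s_m$ for $m\in[n]$. We must show that
$$\mathbb E\|Q\|_1\ge cL\mu\sum_m\frac m{r_m}.$$
Call $m$ *critical* if $r_m\le\delta\mu$. The constant $\delta\le1/(4\kappa)$ will be chosen small in Steps 3 and 4. It depends only on $\kappa$, as do the positive constants $c$ and $C$.

**Step 1.** We show that $\mathbb E\|Q\|_1\ge cnL$.

Since $Q'\ge(Q+X)^+$, stationarity gives $0\ge\mathbb E\sum_i[((Q_i+X_i)^+)^2-Q_i^2]$. By Jensen's inequality, we may replace $\mathbf S_i$ by $\mu_i$ and $\mathsf A$ by $\bar a\mathbf 1_{\{\mathsf A>0\}}$. A queue that receives a batch then contributes at least $(\bar a-\mu)^2\ge\bar a^2/4$. Every other queue contributes at least $-2\mu Q_i$. Hence
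$$\mathbb E\|Q\|_1\ge\frac{\Lambda\bar a}{8\mu}\ge\frac{nL}{8\kappa^2}.$$

**Step 2.** We bound the contribution of the noncritical ranks.

Let $w_b=\lceil2\kappa\overline s_b/\mu\rceil\ge1$ for $b\in[n]$, and let $w_0=1$.

**Lemma 3.** *If $b\le n$ and $1\le m\le b-w_b$, then $\mathbb E[Q_{(m)}-Q_{(b)}]\ge cL$.*

*Proof.* Let $\theta=1/(16\kappa^2)$ and $\mathcal E=\{Q_{(m)}-Q_{(b)}\le\theta\bar a\}$. We bound $\operatorname{top}_m(Q')$ from below by summing $Q+X$ over a set of $m$ queues. We use $\eta[m]$, except when $\mathcal E$ occurs, $\mathsf A>0$ and $I\in\eta[b]\setminus\eta[m]$. In that case we exchange $\eta(m)$ for $I$. The conditional mean gain from this exchange is at least $\bar a-\mu-\theta\bar a\ge(1-2\theta)\bar a$. Stationarity gives
$$\mathbb E[s(\eta,m)]\ge(1-2\theta)\,\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_{m<l\le b}\Lambda f_{l,\eta}\Big].$$
Put $v=(b-m)\mu/(2\kappa)\ge\overline s_b$. Then
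$$\sum_{m<l\le b}\Lambda f_{l,\eta}=\sum_{m<l\le b}\mu_{\eta(l)}-s(\eta,b)+s(\eta,m)\ge v+s(\eta,m),$$
and $0<s(\eta,m)\le\overline s_b+\kappa\mu(b-m)\le3\kappa^2v$. With $x=\mathbb P(\mathcal E^c)+2\theta$, these inequalities imply
$$1-x\le(1-2\theta)\mathbb P(\mathcal E)\le3\kappa^2x .$$
Thus $x\ge1/(4\kappa^2)$ and $\mathbb P(\mathcal E^c)\ge1/(8\kappa^2)$. ∎

We now pack such intervals greedily. Let $b_0=0$, and let $b_{k+1}$ be the least $b\le n$ with $b-w_b\ge b_k$. Let $b_N$ be the last point produced. Put $\ell_k=b_k-b_{k-1}$ for $k\in[N]$, and set $b_{N+1}=\ell_{N+1}=n+1$. Since $\|Q\|_1=\sum_mm(Q_{(m)}-Q_{(m+1)})$, Lemma 3 gives
$$\mathbb E\|Q\|_1\ge cL\sum_{k=1}^Nb_{k-1}. \tag{10}$$

By minimality, $w_b\ge b-b_k+1$ for $b_k\le b<b_{k+1}$. In particular, $w_{b_k-1}\ge\ell_k$ for $k\in[N]$. Condition 2 of Assumption 2 gives $w_{b+1}\ge w_b-\Gamma$, where $\Gamma=\lceil2\kappa^2\rceil$. Therefore, for $k\in[N]$ and $b=b_k+j-1\in[b_k,b_{k+1})$,
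$$w_b\ge\max\{j,\ \ell_k-\Gamma j\}\ge\max\{j,\ \ell_k/(\Gamma+1)\}.$$
For $k<N$ we also have $\ell_{k+1}\ge w_{b_{k+1}}\ge\ell_k-\Gamma(\ell_{k+1}+1)$. Hence $\ell_{k+1}\ge\ell_k/(2\Gamma+1)$, and this is trivially true for $k=N$. It follows that
$$\sum_{b_k\le b<b_{k+1}}\frac1{w_b}\le C+\log\frac{\ell_{k+1}}{\ell_k},\qquad k\in[N].$$
On each block, including the block $k=0$, we have $b/w_b\le1+b_k/w_b$. Summation by parts now gives
$$\sum_{b=1}^n\frac b{w_b}\le n+C\sum_{k=1}^Nb_k+\sum_{k=1}^N\ell_k\log\frac{n+1}{\ell_k}.$$
To bound the last sum, note that $\ell_k\log(b_k/\ell_k)\le b_{k-1}$ and
$$\sum_{k=1}^N\ell_k\log\frac{n+1}{b_k}\le\int_0^{n+1}\log\frac{n+1}x\,dx=n+1 .$$
So $\sum_bb/w_b\le C(n+\sum_{k=1}^Nb_{k-1})$. If $m$ is noncritical, then $w_m\le Cr_m/\mu$. Step 1 and (10) yield
$$\mathbb E\|Q\|_1\ge cL\mu\sum_{m\text{ noncritical}}\frac m{r_m}. \tag{11}$$
If no rank is critical, the proof is complete.

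**Step 3.** We bound the contribution of a single critical rank $m$.

In part (a), let $\omega=\mathbf 1_{\eta[m]}-(m/n)\mathbf 1$ and $k=m(n-m)/n\ge1/2$. In part (b), let $\omega=\mathbf 1_{\eta[m]}$ and $k=m$. The quantity $\zeta=\langle\omega,Q\rangle$ is a function of $Q$ alone, and $0\le\zeta\le(k/m)\|Q\|_1$. Its value $\zeta'$ one cycle later is at least $\langle\omega,Q'\rangle$.

Let $\xi=\mathsf A\omega_I-\sum_i\omega_i\mu_i$. Then $|\xi|\le2L$ and $\mathbb E[\xi\mid Q,\eta]\ge-\overline s_m$. We claim that
$$\operatorname{Var}(\xi\mid Q,\eta)\ge c_1L\mu k, \tag{12}$$
with $c_1>0$ depending on $\kappa$ but not on $\delta$.

Put $F=\sum_{l\le m}f_{l,\eta}$. Criticality gives $\Lambda F\ge m\mu/(2\kappa)$. In part (b), the variance is at least $F\operatorname{Var}\mathsf A\ge F\Lambda L/\kappa$, which proves (12). In part (a), criticality also gives $\epsilon\le\delta\mu n/m\le2\delta\mu(n-m)$, so
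$$\Lambda(1-F)\ge(n-m)\mu/\kappa-\epsilon\ge(n-m)\mu/(2\kappa).$$
The variance is at least $\mathbb E[\mathsf A^2]F(1-F)\ge\bar a\Lambda F(1-F)$. Since $\Lambda\le n\mu$, (12) follows.

For $d\ge2L$, let $\chi$ be a convex function whose derivative increases linearly from $0$ to $1$ on $[-d,2d]$ and is constant elsewhere. In part (a),
$$\chi(\zeta')\ge\chi(\zeta+\langle\omega,X\rangle)-\frac mn\|\mathbf U\|_1 .$$
In part (b), the same inequality holds without the last term. Jensen's inequality over $\mathbf S$, Taylor's formula and stationarity give
$$0\ge-r_m+\frac{c_1L\mu k}{6d}\,\mathbb P(\zeta\le d).$$
Choose $d=c_1L\mu k/(12r_m)$, which is at least $2L$ when $\delta$ is small. Then $\mathbb P(\zeta>d)\ge1/2$, and so
$$\mathbb E\|Q\|_1\ge cL\mu M,\qquad M:=\max_{m\text{ critical}}\frac m{r_m}. \tag{13}$$

**Step 4.** We show that the contributions of the critical ranks add.

Let $m_1<\dots<m_J=\bar m$ be the critical ranks, and put $m_0=0$ and $k_j=m_j-m_{j-1}$. Let $\mathbf r=(r_{m_j})_{j\le J}$. Let $v_j\in\mathbb R^J$ have ones in coordinates $j,\dots,J$ and zeros elsewhere. Put $\bar v=\sum_j(k_j/\bar m)v_j=(m_j/\bar m)_j$.

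For $y\in\mathbb R^J$, with $y_0=0$, define
$$G_j(y)=\frac{y_j-y_{j-1}}{k_j}-\frac{y_{j+1}-y_j}{k_{j+1}},$$
omitting the second fraction when $j=J$. The map $y\mapsto G(y)$ is a linear bijection, and $y_J=\sum_jm_jG_j(y)$.

The cone $\mathcal K=\{y:G(y)\ge0\}$ consists of the vectors for which the points $(m_j,y_j)$, $0\le j\le J$, lie on a nondecreasing concave curve. The least element $\hat y$ of $\mathcal K$ above $y$ is the concave majorant
$$\hat y_j=\max\Big\{\sum_it_iy_i:\ t\ge0,\ \sum_it_i\le1,\ \sum_it_im_i\le m_j\Big\}.$$
Each $\hat y_j$ is convex, nondecreasing and 1-Lipschitz for the maximum norm. Let $\mathcal D$ be the set of functions $\Phi:\mathbb R^J\to\mathbb R$ that have these three properties and satisfy $\Phi(y)=\Phi(\hat y)$.

If $G_j(y)<0$, then $y_j$ lies strictly below the value forced by its neighbors, and a small change in $y_j$ does not affect $\hat y$. Thus
$$\partial_j\Phi=0\quad\text{on }\{G_j<0\},\qquad\Phi\in\mathcal D. \tag{14}$$

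**Step 4.1.** We add an independent queue, which supplies noise in the direction $\bar v$.

Let $\varpi=\bar m\mu/(\kappa L)\le1$. Let $\xi_0$ take each of the values $\pm L$ with probability $\varpi/2$, and the value $0$ otherwise. Let $R$ be stationary for the recursion $R'=(R+\xi_0-\bar m/M)^+$, independently of the original system. Kingman's bound [3] states that $\mathbb ER$ is at most the variance of the increment divided by twice the absolute value of its mean. Hence $\mathbb ER\le L\mu M/2$.

The vector $Y=(\operatorname{top}_{m_j}(Q))_j+R\bar v$ is stationary and lies in $\mathcal K$. Its next value satisfies $Y'\ge Y+\Xi$, where
$$\Xi_j=\sum_{i\in\eta[m_j]}X_i+\frac{m_j}{\bar m}\xi_0-\frac{m_j}M .$$
The conditional mean of $\Xi$ given $(Q,\eta,R)$ is at least $-2\mathbf r$.

**Step 4.2.** We replace $\Xi$ by an increment whose law does not depend on the state.

Put $g=L/(5\kappa^2)$ and $\hat p_j=k_j\mu/(2\kappa L)$, so that $\sum_j\hat p_j\le1/2$. Let the random vector $z\in\mathbb R^J$ equal $ge_j$ with probability $\hat p_j$, equal $-2g\hat p$ with probability $1/2$, and equal $0$ otherwise. It has mean zero. Define
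$$\mathcal P\Phi(y)=\mathbb E\,\Phi\Big(y-2\mathbf r+\sum_jz_jv_j\Big).$$
We claim that
$$\mathbb E[\mathcal P\Phi(Y)]\le\mathbb E[\Phi(Y)],\qquad\Phi\in\mathcal D. \tag{15}$$

Condition on $(Q,\eta,R)$. Let $\mathcal A_j$ be the event that $\mathsf A>0$ and $I\in\eta[m_j]\setminus\eta[m_{j-1}]$, and let $p_j$ be its probability. Let $P=\sum_jp_j$, and let $\mathcal A_0$ be the event that no $\mathcal A_j$ occurs. Positivity of the slacks and criticality give
$$\bar ap_j\ge\frac{k_j\mu}{2\kappa},\qquad\bar aP\le\bar m\mu .$$
In particular, $p_j\ge\hat p_j$. Define
$$\psi_j=\frac{\mathbf 1_{\mathcal A_j}}{\bar ap_j}+\psi,\qquad\psi=-\frac1{\bar a}\Big(\mathbf 1_{\mathcal A_0}+\sum_i\frac{Pk_i}{\bar mp_i}\mathbf 1_{\mathcal A_i}\Big)+\frac{P\xi_0}{\varpi L^2}.$$
Then $\mathbb E\psi_j=0$ and $|\psi|\le3\kappa^2/L$. The vector $\Xi$ is the sum of $\sum_i\mathsf A\mathbf 1_{\mathcal A_i}v_i+\xi_0\bar v$ and a term independent of $(\mathsf A,I,\xi_0)$. Therefore
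$$\mathbb E[\psi_j\Xi]=(v_j-P\bar v)+P\bar v=v_j .$$

Take $z$ independent of these variables, and reweight the joint law by $1+\sum_jz_j\psi_j$. This weight is nonnegative, because $\psi_j\ge-3\kappa^2/L$ and
$$2g\sum_j\hat p_j\psi_j\le g\,(2\kappa+3\kappa^2)/L\le1 .$$
Since $z$ and the $\psi_j$ are centered, the reweighting preserves both marginal laws. Under the new law,
$$\mathbb E[\Xi\mid z]=\mathbb E\Xi+\sum_jz_jv_j\ge-2\mathbf r+\sum_jz_jv_j .$$
Jensen's inequality and monotonicity give $\mathbb E[\Phi(Y')\mid Q,\eta,R]\ge\mathcal P\Phi(Y)$. Taking expectations proves (15).

**Step 4.3.** We construct a product measure that satisfies the opposite inequality.

Let $\theta_j=24\kappa Lr_{m_j}/(g^2\mu)=600\kappa^5r_{m_j}/(L\mu)$ and $h_j(x)=\theta_j(x^++2x^-)$. Let $\nu_0$ be the probability measure with density proportional to $e^{-h}$, where $h(y)=\sum_jh_j(G_j(y))$. Under $\nu_0$, the variable $G_j$ is a difference of independent exponentials with rates $\theta_j$ and $2\theta_j$. Its mean is $1/(2\theta_j)$.

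We have $|G_j(\mathbf r)|\le2\delta\mu$ and $J\mu\le\kappa L$. Thus, for $0\le t\le g$,
$$|h(y+2\mathbf r-tv_j)-h(y)|\le2\big(\max_i\theta_i\big)(4J\delta\mu+2g)\le\log2,$$
provided $\delta$ is small enough.

Suppose first that $\Phi$ is convex, Lipschitz and smooth. Expand $\Phi$ around $y-2\mathbf r$. The linear term has mean zero, and we may discard the nonnegative remainder for the outcome $z=-2g\hat p$. This gives
$$\mathcal P\Phi(y)-\Phi(y-2\mathbf r)\ge\sum_j\hat p_j\int_0^g(g-t)\,\partial_{v_j}^2\Phi(y-2\mathbf r+tv_j)\,dt .$$
Write $h_j'$ for $h_j'(G_j(y))$, with $h_0'=0$. Then $\partial_{v_j}h=(h'_j-h'_{j-1})/k_j$. Also $v_j-v_{j+1}=e_j$, with $v_{J+1}=0$. Integrating against $\nu_0$, using the density comparison, and integrating by parts, we find
$$\nu_0[\mathcal P\Phi-\Phi(\cdot-2\mathbf r)]\ge\frac{g^2}4\sum_j\hat p_j\,\nu_0[\partial_{v_j}^2\Phi]=\frac{g^2\mu}{8\kappa L}\sum_j\nu_0[h_j'\,\partial_j\Phi].$$
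By mollification, the inequality between the two outer expressions holds for every convex Lipschitz $\Phi$.

For $\Phi\in\mathcal D$, (14) lets us replace $h_j'$ by $\theta_j$. The right side then equals $3\nu_0[\langle\mathbf r,\nabla\Phi\rangle]$. Since $\Phi(y-2\mathbf r)\ge\Phi(y)-2\langle\mathbf r,\nabla\Phi(y)\rangle$ almost everywhere, we conclude that
$$\nu_0[\mathcal P\Phi]\ge\nu_0[\Phi]+\nu_0[\langle\mathbf r,\nabla\Phi\rangle]. \tag{16}$$

**Step 4.4.** We again use an extremal function.

By compactness modulo constants, some $\Phi\in\mathcal D$ maximizes $\nu_0[\Phi]-\mathbb E\Phi(Y)$. The function $y\mapsto\mathcal P\Phi(\hat y)$ belongs to $\mathcal D$, dominates $\mathcal P\Phi$, and agrees with it on $\mathcal K$. By (15), (16) and maximality, $\nu_0[\langle\mathbf r,\nabla\Phi\rangle]=0$. As $\nabla\Phi\ge0$ and $\mathbf r>0$, the function $\Phi$ is constant, and the maximum is zero.

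Applying the resulting comparison to the function $y\mapsto\hat y_J\ge y_J$, we obtain
$$\mathbb E\|Q\|_1+\frac{L\mu M}2\ge\mathbb EY_J\ge\nu_0[y_J]=\sum_j\frac{m_j}{2\theta_j}=\frac{L\mu}{1200\kappa^5}\sum_{m\text{ critical}}\frac m{r_m}.$$
By (13), the left side is at most $C\,\mathbb E\|Q\|_1$. Together with (11), this proves the theorem. ∎

## Appendix C. Proof of Theorem 3

We return to rates per slot. Let
$$\Psi=\sum_{m<n}\frac m{\tilde s_m},\qquad M=\max_{m<n}\frac m{\tilde s_m},\qquad U=\|\mathbf U\|_1 .$$
By (1), $\tau\Psi\ge70(n-1)L\ge(n+1)L$.

**Step 1.** We derive the quadratic identity.

Stationarity gives $\mathbb EU=T\epsilon$. Square the identity $\|Q'\|_1-U=\|Q\|_1+\|\mathbf A\|_1-\|\mathbf S\|_1$ and take expectations. The result is
$$\mathbb E\|Q\|_1-\frac{\sigma^2}{2\epsilon}=\frac{\mathbb E[\|Q'\|_1U]}{\mathbb EU}-\frac{\operatorname{Var}U}{2\,\mathbb EU}. \tag{17}$$
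Since $U\le nL$, the right side is at least $-nL/2\ge-\tau\Psi$.

**Step 2.** We prove the upper bound.

If $M>n/(2\epsilon)$, Corollary 1 gives $\mathbb E\|Q\|_1\le\tau(\Psi+2M)\le3\tau\Psi$, which suffices.

Otherwise, $s^\circ_m\ge\tilde s_m/2$ for all $m<n$. Let $D=\sum_iQ_i-nQ_{(n)}$ and $\theta=1/(4\tau M)$. Theorem 1(b) gives
$$\mathbb Ee^{\theta D}\le\prod_{m<n}\Big(1-\frac{2\theta\tau m}{\tilde s_m}\Big)^{-1}\le e^{4\theta\tau\Psi}.$$
We have $\mathbb E[U\mid Q]\le T\sum_l\mu_l=\mathbb EU/(1-\rho)$. Jensen's inequality under the weight $U/\mathbb EU$ therefore yields
$$\frac{\mathbb E[DU]}{\mathbb EU}\le\frac1\theta\log\frac{\mathbb E[Ue^{\theta D}]}{\mathbb EU}\le4\tau\Psi+4\tau M\log\frac1{1-\rho}.$$
If $U>0$, then $Q_{(n)}<L$, and so $\|Q'\|_1\le D+(n+1)L\le D+\tau\Psi$. Substitution into (17) completes the proof. ∎

## Appendix D. Proofs of the Corollaries

### D.1. Proof of Corollary 2

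Part (a) follows from Corollary 1, (2) and Theorem 2(b).

For a system with Poisson arrivals and exponential servers, take $T=1$ and Bernoulli primitives with means $h\Lambda$ and $h\mu_l$. For small $h$ we may take $a=1$. The ratios $\tau/\tilde s_m$ do not depend on $h$, so Theorem 1 bounds the second moments of the stationary laws uniformly in $h$.

If $P_h$ is the transition operator, then $(P_h-\mathrm{Id})/h$ converges to the continuous-time generator in operator norm on bounded functions. Every limit point of the stationary laws is therefore stationary for the continuous-time chain. That chain has only one stationary law, because the empty state is reachable from every state. Hence the laws and their means converge as $h\downarrow0$.

For small $h$, condition 4 of Assumption 2 and the variance condition of Theorem 2(b) hold. Both bounds on the mean thus pass to continuous time with $Ta=1$. In the setting of part (b), the remaining conditions hold and $\underline s_m=\overline s_m$. ∎

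### D.2. Proof of Corollary 3

Here $\underline s_m=\sum_{l\le m}\mu_l-\Lambda F(m)$, where $F(m)=\binom md/\binom nd$.

**Step 1.** We prove the upper bound.

For $m\le m_1$ we have $F(m)\le(m/m_1)^2F(m_1)$, and $\Lambda F(m_1)\ge cn$. Therefore
$$\underline s_m\ge\frac m{m_1}\big(\Delta+c(m_1-m)\big),\qquad m\le m_1 .$$
Within each later class, the second difference of $\underline s$ is at most $-c/n$. Therefore
$$\underline s_m\ge\Delta+\frac cn(m-m_{j-1})(m_j-m),\qquad m_{j-1}\le m\le m_j,\quad j\ge2 .$$
All slacks are thus positive. There are at most $\kappa$ classes, each of size at least $n/\kappa$, so
$$\sum_m\frac m{\underline s_m}\le Cn\Big(1+\log\frac n\Delta+\frac1\Delta\Big).$$
Corollary 1, (2) and the limit in Section D.1 give the upper bound.

**Step 2.** We prove the lower bound.

Let $m\ge n/\kappa$ be a class boundary that attains $\Delta$, and let $\mu_*=\sum_{l\le m}\mu_l$. Jobs whose samples all lie in $[m]$ arrive at rate $\mu_*-\Delta$. Thus $\sum_{l\le m}Q_l$ dominates an M/M/1 queue with mean $\mu_*/\Delta-1$. Flow balance also gives $\sum_{l\le m}\mu_l\mathbb P(Q_l=0)\le\Delta$.

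No queue receives jobs at a rate above $\kappa$, so $\mu_l\mathbb P(Q_l=k+1)\le\kappa\,\mathbb P(Q_l=k)$. It follows that
$$\sum_{l\le m}\mathbb P(Q_l\le k)\le\kappa\Delta(1+\kappa^2)^k .$$
Hence $\mathbb E\|Q\|_1\ge cn(\log(n/\Delta)-C)$. Finally, $\mathbb E\|Q\|_1\ge\Lambda\ge n/\kappa$. These three lower bounds combine to give the claim. ∎

### D.3. Proof of Corollary 4

For Balanced Po$d$, let $x=\sum_{l\le m}\mu_{\eta(l)}/\sum_l\mu_l$. Then $s(\eta,m)=x\big(\epsilon+\Lambda(1-x^{d-1})\big)$.

For WRAND-SLQ-$d$, the slack is $\sum_{l\le m}\mu_{\eta(l)}$ if $m\le d$. If $m>d$, it is
$$(1-x)\sum_{l\le d}\mu_{\eta(l)}+x\epsilon,\qquad x=\frac{\sum_{d<l\le m}\mu_{\eta(l)}}{\sum_{l>d}\mu_{\eta(l)}} .$$
In both cases the dispatch intensities $\Lambda f_{l,\eta}$ are bounded, and
$$c\beta\,\frac{m(n-m)}n\le s(\eta,m)\le C\big(\beta(n-m)+\epsilon\big).$$

We may take $a$ of order $n$, so that $\tau$ is of order $Tn$. By (2) and Theorem 3,
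$$\Big|\frac{2\epsilon\,\mathbb E\|Q\|_1}{\sigma^2}-1\Big|\le C\,\frac{\epsilon Tn}\beta\Big(\log n+\log\frac1{1-\rho}\Big).$$
If $y\to0$, then $\log\frac1{1-\rho}=O(\log n+\log(1/y))$, because $T$ is polynomially bounded. The right side is then $O(y\log(1/y))$, which tends to zero.

If each cycle has one destination, Assumption 2 holds with a fixed $\kappa$ for all large $n$. Theorem 2(a), restricted to $m\ge n/2$, gives
$$\frac{2\epsilon\,\mathbb E\|Q\|_1}{\sigma^2}\ge cTn\sum_{1\le j\le n/2}\frac\epsilon{\beta j+\epsilon}\ge c\min\{y,\ Tn\log n\}.$$
This tends to infinity when $y\to\infty$. ∎
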